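# Homeomorphic Binding Functions and Root-T Auxiliary Statistics in Ill-Posed Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-nonparametric indirect inference asks two things of its countably many auxiliary statistics. Each should converge at rate $\sqrt T$, and their limits should map the parameter space homeomorphically into a product space. This paper determines when both can be had. The parameter space is a separable Banach space with a norming sequence of coordinates. The model is ill-posed, in that bounded changes in increasingly remote coordinates become invisible at any fixed sample size. It also has some $\sqrt T$-Gaussian statistics that recover each coordinate uniformly on bounded sets. We show that the two requirements can be met at every parameter value if and only if the space has a continuous bump function that locally depends on finitely many coordinates. If it has none, statistics with a homeomorphic limit cannot all have rates, however slow, throughout any non-empty open set, although the exceptional set can be made meagre. In a stochastic volatility model with unknown log-spectrum, the requirements can be met everywhere on little Hölder spaces but not on the Sobolev spaces $H^s$, $s>1/2$.

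## 1 Introduction

Consistency proofs for extremum estimators usually need the limit criterion to have a well-separated minimum. In infinite dimensions this often fails, because parameters that are far apart in norm can generate almost the same data. The familiar remedies are to make the parameter space compact, as in Gallant and Nychka (1987) and Newey and Powell (2003), or to control the ill-posedness through sieves and penalties, as in Chen and Pouzo (2012). Forneron (2023) develops a sieve approach for simulated moments.

Blasques (2011) takes another route. His semi-nonparametric indirect inference (SNPII) estimator extends that of Gourieroux et al. (1993) and Smith (1993) by matching countably many auxiliary statistics. Their limit, the *binding function*, is meant to be a homeomorphism from an unbounded parameter space onto a subset of a product space; see his Assumption 10 and the discussion preceding it. This supplies a well-separated minimum. Each statistic is also assumed to be $\sqrt T$-consistent and asymptotically Gaussian (his Assumptions 24(i) and 26(i)).

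We ask whether such statistics exist. Sample moments have the rate, but typically generate too weak a topology. Adding an estimate of a suitable norm repairs the topology, but that estimate need not have any rate. Since the statistics are ours to choose, the failure of these two candidates settles nothing.

Earlier work on what can be estimated mostly starts from a given target. Le Cam and Schwartz (1960) characterize the existence of consistent estimators. Devroye (1983) and Birgé (1986) show that density estimators can converge arbitrarily slowly. Ritov and Bickel (1990) exclude polynomial rates for the integrated squared density, and Antos and Kontoyiannis (2001) exclude all rates for the entropy. More recently, Chang and Kuchibhotla (2026) study smooth functionals on Banach spaces, and Graham and Rotnitzky (2026) study limits to inference on functionals of ill-posed problems. Our question concerns all families of functionals that generate the topology, and we know of no earlier treatment of it.

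The answer involves a notion from Banach space geometry. Functions that locally depend on finitely many coordinates go back to Kuiper's smooth norm on $c_0$, reported in Bonic and Frampton (1966). Pechanec et al. (1981) proved that a space with a bump function of this kind is saturated with copies of $c_0$. Hájek and Johanis (2008) showed that a continuous one can be smoothed when the space has a Schauder basis.

This paper shows that such bump functions are exactly what is needed. We consider ill-posed models with some $\sqrt T$-Gaussian statistics that recover the coordinates on bounded sets (Assumptions 1–3). The main result, Theorem 3, is a dichotomy. If the bump exists, the statistics can be transformed so that their binding function is a homeomorphism and they remain $\sqrt T$-Gaussian everywhere. If it does not, no statistics with a homeomorphic binding function all have rates throughout a non-empty open set. The severity of the ill-posedness plays no part.

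The harder half constructs the bump from statistics of arbitrary form, about which only pointwise rates are known. The conclusion also differs from that of category arguments for slow rates, in which the typical parameter is bad. Here the bad parameters can always be confined to a meagre set (Theorem 2), and the geometry decides whether they can be removed altogether.

We use the following notation. The closed ball of radius $R$ about the origin is $B_R$, and $c_0$ is the space of null sequences with the supremum norm. Total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. A set is meagre if it is a countable union of nowhere dense sets.

## 2 Preliminary Considerations

The sample $X_1,\dots,X_T$ has law $P_\theta^T$ for some $\theta\in\Theta$, and $P_\theta$ denotes probability under $\theta$. Neither independence nor stationarity is assumed.

The space $\Theta$ comes with continuous linear functionals $f_1,f_2,\dots$, called *coordinates*. We write $x\sim_n y$ if $f_j(x)=f_j(y)$ for all $j\le n$, and put
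$$|x|_n=\inf\{\|y\|:y\sim_n x\}.$$
A map on $\Theta$ has *order* $n$ if it takes equal values at $x$ and $y$ whenever $x\sim_n y$. A set has order $n$ if its indicator does.

**Assumption 1.** *$\Theta$ is a separable infinite-dimensional real Banach space, and $\|x\|=\sup_n|x|_n$ for all $x\in\Theta$.*

The identity holds whenever the norm is a supremum of seminorms of finite order. Fourier coefficients in a Sobolev space are an example. By the Hahn–Banach theorem, every separable Banach space has such coordinates.

Two sequences $(\theta_k)$ and $(\theta_k')$ are said to *merge* if they are bounded and $f_j(\theta_k-\theta_k')\to0$ for every $j$. The next condition expresses ill-posedness.

**Assumption 2.** *If $(\theta_k)$ and $(\theta'_k)$ merge, then $\mathrm{TV}(P^T_{\theta_k},P^T_{\theta'_k})\to0$ as $k\to\infty$, for every fixed $T$.*

For positive results we need some statistics to start from, such as sample autocovariances.

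**Assumption 3.** *There are real statistics $\hat b_T=(\hat b_T^i)_{i\ge1}$ and continuous real functions $b=(b_i)_{i\ge1}$ on $\Theta$ such that:*

*(i) two bounded sequences merge whenever $b_i(\theta_k)-b_i(\theta_k')\to0$ for every $i$;*

*(ii) $\sup_{\theta\in B_R}P_\theta(|\hat b_T^i-b_i(\theta)|>\epsilon)\to0$ for all $i$, $R$ and $\epsilon>0$;*

*(iii) for all $\theta$ and $k$, the vector $\sqrt T(\hat b_T^i-b_i(\theta))_{i\le k}$ has a centered Gaussian limit under $P_\theta$.*

No modulus of continuity is required in (i), so the coordinates themselves need not be $\sqrt T$-estimable. Gaussian limits are allowed to be degenerate throughout. Section 6 verifies all three assumptions in a latent variable model.

**Definition 1.** (Auxiliary System) *An auxiliary system is a sequence of statistics $\hat\beta_T^L$, $L\in\mathbb N$, with values in separable Banach spaces $\mathcal B_L$, together with continuous maps $\beta_L^*:\Theta\to\mathcal B_L$, such that $\hat\beta_T^L\to\beta_L^*(\theta)$ in $P_\theta$-probability for all $L$ and $\theta$.*

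*The system is* homeomorphic *if $\beta^*=(\beta^*_L)_L$ is a homeomorphism onto its range in the product space $\mathcal B=\times_L\mathcal B_L$. It* has rates on *$V\subseteq\Theta$ if there are positive numbers $r_T^L$, tending to zero as $T\to\infty$ for each $L$, such that*
$$\|\hat\beta_T^L-\beta_L^*(\theta)\|=O_{P_\theta}(r_T^L)\quad\text{for all }L\tag{1}$$
*at every $\theta\in V$.*

The constants implicit in (1) may depend on $L$ and $\theta$ in any way.

Blasques (2011) deduces the homeomorphism property from continuity, openness and joint injectivity of the $\beta^*_L$. We impose it directly, since those conditions are not sufficient. The non-zero coordinates $f_j$ satisfy all three and do not generate the norm topology.

## 3 The SNPII Estimator and Its Consistency

We first explain why the homeomorphism property matters. Give $\mathcal B$ the product metric
$$\delta(\beta,\beta')=\sum_L2^{-L}\frac{\|\beta_L-\beta_L'\|}{1+\|\beta_L-\beta'_L\|}.$$
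Fix $S$, and let $\tilde\beta_{T,S}(\theta)$ be the average of the auxiliary statistics over $S$ samples simulated from $P_\theta^T$. The simulations for different $\theta$ may be coupled in any way.

Given a dense sequence $(u_l)$ in $\Theta$ and integers $m_T\uparrow\infty$, take the sieves $\Theta_T=\{u_1,\dots,u_{m_T}\}$. The SNPII estimator is
$$\hat\theta_T\in\arg\min_{\theta\in\Theta_T}\delta\big(\hat\beta_T,\tilde\beta_{T,S}(\theta)\big),$$
with ties broken by the lowest index.

**Theorem 1.** (Consistency for Every Dense Sequence) *Consider an auxiliary system with injective $\beta^*$.*

*(i) If it is homeomorphic, then for every dense sequence there is $\bar m_T\to\infty$ such that, whenever $m_T\le\bar m_T$, we have $\|\hat\theta_T-\theta_0\|\to0$ in probability under every $\theta_0\in\Theta$.*

*(ii) If it is not, there are $\theta_0$, $\epsilon>0$, a dense sequence and $\bar m_T\to\infty$ such that, whenever $m_T\le\bar m_T$, we have $P_{\theta_0}(\|\hat\theta_T-\theta_0\|\ge\epsilon)\to1$.*

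Part (i) is the consistency argument of Blasques (2011, Section 5) for finite sieves. Part (ii) shows that slow growth of the sieves is no substitute for the homeomorphism.

## 4 Existence

Homeomorphic systems exist in every space, and they can have the rate $\sqrt T$ at most parameter values.

**Theorem 2.** (Rates Outside a Meagre Set) *Let Assumptions 1 and 3 hold, and let $\Theta_0$ be a countable union of compact subsets of $\Theta$. There is a homeomorphic system of real statistics that satisfies (1) with $r_T^L=T^{-1/2}$ on a dense $G_\delta$ set containing $\Theta_0$.*

For given compact sieves, Assumption 21 of Blasques (2011) requires $\mathrm{dist}(\theta_0,\Theta_T)=O(T^{-1/2})$. The parameters that satisfy it form a countable union of compact sets. Theorem 2 therefore covers them, provided the statistics may be tailored to the sieves. We now turn to the case in which nothing is known about $\theta_0$ beyond its membership of $\Theta$.

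## 5 Convergence Rate and Asymptotic Normality

**Definition 2.** (LFC Bump) *A function $\Phi:\Theta\to\mathbb R$ locally depends on finitely many coordinates (is LFC) if every point has a neighborhood $O$ and an integer $n$ such that $\Phi(x)=\Phi(y)$ whenever $x,y\in O$ and $x\sim_n y$. An LFC bump is a continuous LFC function that is not identically zero and vanishes outside a bounded set.*

The basic example is $\prod_j\chi(|x_j|)$ on $c_0$, where $\chi$ is continuous, equals 1 on $[0,1/2]$ and vanishes on $[1,\infty)$.

**Theorem 3.** (Characterization) *Under Assumptions 1–3 the following are equivalent.*

*(a) Some homeomorphic system has rates on some non-empty open subset of $\Theta$.*

*(b) There is a homeomorphic system of real statistics such that, for every $\theta\in\Theta$ and every $M$, the vector $\sqrt T(\hat\beta^L_T-\beta_L^*(\theta))_{L\le M}$ has a centered Gaussian limit under $P_\theta$.*

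*(c) $\Theta$ has an LFC bump.*

*The implication from (a) to (c) does not use Assumption 3.*

*When (c) holds, the system in (b) can be chosen so that for each $L$ and $\theta$ there are a neighborhood $W$ of $\theta$ and a $C^\infty$ function $g$ of finitely many variables with*
$$\beta_L^*=g\circ b\ \text{ on }W,\qquad \sup_{\theta'\in W}P_{\theta'}\big(\hat\beta^L_T\ne g(\hat b_T)\big)\to0.\tag{2}$$

By (2), each $\beta_L^*$ has as many continuous Fréchet derivatives as the $b_i$. Property (2) also shows that (b) is not obtained through superefficiency at isolated points. Uniformly over a norm neighborhood, each new statistic agrees with one fixed smooth function of the basic statistics, with probability tending to one.

The idea behind the passage from (a) to (c) is as follows. Finitely many auxiliary statistics yield a bump function $\varphi$ that can be estimated at some rate. The estimator cannot see remote coordinates. So if $y$ agrees with a finite-dimensional approximation $v$ over a very long stretch of coordinates, then $\varphi(v)$ must be very close to $\varphi(y)$. Most points have no such stretches, but infinitely many can be inserted into any point by small corrections, each chosen from finitely many coordinates. The resulting fast convergence lets us cut out a bounded open set by locally finitely many finite-dimensional constraints.

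Two consequences follow.

**Corollary 1.** (Spaces Without Rates) *Let Assumptions 1 and 2 hold. Suppose some closed infinite-dimensional subspace of $\Theta$ contains no isomorphic copy of $c_0$, as happens when $\Theta$ is reflexive. Then for every homeomorphic system and every choice of $r_T^L\to0$, the set of $\theta$ at which (1) fails is dense.*

**Corollary 2.** (Dependence on the Space Alone) *Let Assumptions 1–3 hold, and let the $f_j$ span a dense subspace of the dual $\Theta^*$. Then (b) holds if and only if $\Theta$ has a continuous bump that locally depends on finitely many elements of $\Theta^*$. In particular, (b) holds if $\Theta$ is isomorphic to a closed subspace of $c_0$.*

Statement (b) says that $\sqrt T(\hat\beta_T-\beta^*(\theta))$ converges weakly in $\mathbb R^{\mathbb N}$. It is tempting to infer a rate for $\delta(\hat\beta_T,\beta^*(\theta))$, and then for $\hat\theta_T$. A category argument of the usual slow-rate kind shows that neither follows.

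**Theorem 4.** (No Rate in a Metric) *Let Assumptions 1 and 2 hold. Let $e$ map $\Theta$ homeomorphically onto a subset of a separable metric space $(\mathcal M,d)$, let $\hat e_T$ be statistics with values in $\mathcal M$, and let $r_T\to0$. The set of $\theta$ at which $d(\hat e_T,e(\theta))=O_{P_\theta}(r_T)$ is meagre.*

In these models, the norm rate stated in Blasques (2011, Theorem 7) can therefore hold only on a meagre set of parameter values, whatever the auxiliary statistics.

## 6 An Application

Let $\theta$ be an even continuous function on the circle. Let $(Z_t)$ be a centered stationary Gaussian process with autocovariances
$$\gamma_i(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(i\lambda)\,e^{\theta(\lambda)}\,d\lambda,\qquad i\ge0.$$
We observe $X_t=\exp(Z_t/2)\,\xi_t$, where the $\xi_t$ are i.i.d. standard normal and independent of $(Z_t)$. This is a stochastic volatility model whose latent log-spectrum is unknown. The coordinates are the cosine coefficients of $\theta$.

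To define the parameter spaces, fix a smooth even $\omega$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\Delta_0$ be the Fourier multiplier with symbol $\omega(k)$. For $j\ge1$, let $\Delta_j$ have symbol $\omega(2^{-j}k)-\omega(2^{1-j}k)$.

The Besov space $\Theta^s_{p,q}$ consists of the even functions for which the sequence $(2^{js}\|\Delta_j\theta\|_{L^p})_{j\ge0}$ lies in $\ell^q$ if $q<\infty$, and in $c_0$ if $q=\infty$. Its norm is the norm of that sequence. Thus $\Theta^s_{2,2}$ is the Sobolev space $H^s$. The space $\Theta^s_{\infty,\infty}$ is the little Hölder–Zygmund space, that is, the closure of the smooth even functions in the Hölder–Zygmund norm.

**Theorem 5.** (Stochastic Volatility) *Let $1\le p,q\le\infty$, $s>1/p$ and $\Theta=\Theta^s_{p,q}$. Then Assumptions 1–3 hold, with the sample autocovariances of the centered $\log X_t^2$ as basic statistics. The conditions of Theorem 3 hold if and only if $q=\infty$.*

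No amount of smoothness helps in the Sobolev scale, while any positive smoothness suffices in the little Hölder scale.

## 7 Final Remarks

In ill-posed models, the two requirements that SNPII places on its auxiliary statistics amount to a restriction on the parameter space, if they are to hold at every parameter value. Hilbert spaces violate that restriction, and little Hölder spaces satisfy it.

The positive results are existence results. The statistics use a truncation level that grows slowly and is not given explicitly. We do not claim that they satisfy the other conditions of Blasques (2011), in particular openness of each $\beta^*_L$ or his invertibility Assumption 23. Well-posed models are excluded from the negative results by Assumption 2.

## A Propositions and Lemmas

Assumption 1 is in force throughout the appendices. Lemma 1 is the Kadec–Klee renorming in the form of Davis and Johnson (1973). Lemma 2 uses interpolants of nearly minimal norm, a device from Kadec's work on homeomorphisms of Banach spaces; see Bessaga and Pełczyński (1975). We include short proofs of both.

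**Lemma 1.** (Kadec Norm) *There is a norm $F$ with $\|x\|\le F(x)\le2\|x\|$ and the following property. If $f_j(y_k)\to f_j(x)$ for all $j$ and $\limsup_kF(y_k)\le F(x)$, then $y_k\to x$.*

*Proof.* Take finite-dimensional subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with dense union. Put $d_m(x)=\mathrm{dist}(x,E_m)$ and $F=\sum_{m\ge0}2^{-m}d_m$.

Each $|\cdot|_n$ is continuous under coordinatewise convergence, so $\|\cdot\|$ is lower semicontinuous under it. Let $(y_k)$ be as in the statement. It is bounded, and so is a sequence of nearest points to it in $E_m$. Passing to convergent subsequences of the latter gives $d_m(x)\le\liminf_kd_m(y_k)$ for every $m$.

Fatou's lemma, applied to all terms of $F$ but one, now gives $\limsup_kd_m(y_k)\le d_m(x)$. Since $d_m(x)\to0$, the sequence $(y_k)$ is relatively compact. The coordinates separate points, so $x$ is its only cluster point. □

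**Lemma 2.** (Interpolants) *There are continuous maps $a_n:\Theta\to\Theta$ of order $n$, sending bounded sets to relatively compact sets, such that:*

*(i) $a_n(x)\sim_nx$;*

*(ii) $\|a_n(x)\|\le2\|x\|+1/n$;*

*(iii) $a_{n_k}(x_k)\to x$ whenever $n_k\to\infty$ and $x_k\to x$.*

*Proof.* Let $\pi=(f_1,\dots,f_n)$, and let $\iota$ be a linear right inverse of $\pi$ on the finite-dimensional space $\pi(\Theta)$. Let $F_n(w)=\inf\{F(y):\pi y=w\}$, which is continuous.

For each $w$ choose $y_w$ with $\pi y_w=w$ and $F(y_w)<F_n(w)+1/n$. The affine map $w'\mapsto y_w+\iota(w'-w)$ has the same two properties at every $w'$ near $w$. Glue these maps with a locally finite partition of unity on $\pi(\Theta)$. By convexity of $F$, the result is a continuous map $\sigma$ with $\pi\sigma(w)=w$ and $F(\sigma(w))\le F_n(w)+1/n$.

Put $a_n=\sigma\circ\pi$. Then (i) holds, bounded sets have relatively compact images, and $F(a_n(x))\le F(x)+1/n$. This inequality gives (ii), and together with Lemma 1 it gives (iii). □

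**Lemma 3.** (Approximation Through the Basic Statistics) *Let Assumption 3(i) hold, and let $g:\Theta\to\mathbb R$ be continuous and of finite order. For all $R,\epsilon>0$ there is a Lipschitz $C^\infty$ function $h$ of finitely many variables with $|g-h\circ b|\le\epsilon$ on $B_R$.*

*Proof.* The function $g$ factors continuously through a finite-dimensional quotient of $\Theta$. Hence it is bounded on $B_R$, and $g(\theta_k)-g(\theta_k')\to0$ along merging sequences. By Assumption 3(i) there are $k$ and $\eta>0$ such that, for $\theta,\theta'\in B_R$,
$$\max_{i\le k}|b_i(\theta)-b_i(\theta')|\le\eta\quad\Longrightarrow\quad|g(\theta)-g(\theta')|\le\epsilon.$$

Take a partition of unity $(\rho_\alpha)$ on $\mathbb R^k$ formed by lattice translates of one $C^\infty$ function whose support has diameter at most $\eta$. If the support of $\rho_\alpha$ contains $(b_i(\theta_\alpha))_{i\le k}$ for some $\theta_\alpha\in B_R$, put $t_\alpha=g(\theta_\alpha)$. Otherwise put $t_\alpha=0$. Then $h=\sum_\alpha t_\alpha\rho_\alpha$ has the required properties. □

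**Lemma 4.** (Slow Truncation) *Let Assumption 3(ii) hold, and let $h_1,h_2,\dots$ be Lipschitz functions of finitely many variables. There are integers $J_T\to\infty$ such that the events*
$$\mathcal E_T(\theta)=\Big\{\max_{n\le J_T}|h_n(\hat b_T)-h_n(b(\theta))|\le\frac1{2J_T}\Big\}$$
*satisfy $\inf_{\theta\in B_{J_T}}P_\theta(\mathcal E_T(\theta))\to1$.*

*Proof.* The convergence holds when $J_T$ is replaced by any constant $J$. Choose $T_1<T_2<\cdots$ so that the infimum for $J$ exceeds $1-1/J$ when $T\ge T_J$, and put $J_T=J$ for $T_J\le T<T_{J+1}$. □

**Lemma 5.** [Pechanec et al. 1981; see also Hájek and Johanis 2008, Section 1] (Copies of $c_0$) *If a Banach space has a continuous bump that locally depends on finitely many continuous linear functionals, then each of its closed infinite-dimensional subspaces contains an isomorphic copy of $c_0$.*

The next result extracts a deterministic property from a pointwise rate. Its proof is a two-point testing argument.

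**Proposition 1.** (Long Agreement of Coordinates) *Let Assumption 2 hold. Let $\varphi:\Theta\to\mathbb R$ be continuous, and let $\hat\varphi_T$ be consistent for $\varphi(\theta)$ at every $\theta$. Suppose that $\hat\varphi_T-\varphi(y)=O_{P_y}(r_T)$ at each $y\in V$, where $r_T\to0$.*

*Given compact sets $K_n\subset\Theta$, there are strictly increasing integers $N(n)>n$ such that, for each $y\in V$ and all sufficiently large $n$ (depending on $y$),*
$$v\in K_n,\quad v\sim_{N(n)}y\quad\Longrightarrow\quad|\varphi(v)-\varphi(y)|\le1/n.\tag{3}$$

*Proof.* Fix $n$. For each $u\in K_n$ choose $T_u\ge n$ such that $r_{T_u}\le n^{-2}$ and
$$P_u\big(|\hat\varphi_{T_u}-\varphi(u)|>1/(3n)\big)\le1/5.$$
By continuity and Assumption 2, $u$ has an open neighborhood $O_u$ whose points $v$ satisfy $|\varphi(v)-\varphi(u)|\le1/(3n)$ and $\mathrm{TV}(P_u^{T_u},P_v^{T_u})\le1/5$. Retain finitely many $u$ whose neighborhoods cover $K_n$.

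Choose $R\ge n$ with $K_n\subset B_R$. By Assumption 2 there is $N(n)$ such that $\mathrm{TV}(P_v^{T_u},P_y^{T_u})\le1/5$ for all retained $u$ and all $v,y\in B_R$ with $v\sim_{N(n)}y$. Indeed, counterexamples for $N=1,2,\dots$ would form merging sequences. Enlarge the $N(n)$ so that they increase strictly and exceed $n$.

Now let $y\in V$. There are $C$ and $T_0$ such that $P_y(|\hat\varphi_T-\varphi(y)|>Cr_T)\le1/5$ for $T\ge T_0$. Let $n\ge\max(3C,T_0,\|y\|)$, let $v$ be as in (3), and take a retained $u$ with $v\in O_u$.

Under $P_y$, the inequality $|\hat\varphi_{T_u}-\varphi(u)|\le1/(3n)$ fails with probability at most $3/5$. The inequality $|\hat\varphi_{T_u}-\varphi(y)|\le1/(3n)$ fails with probability at most $1/5$. Both therefore hold for some sample. Hence $|\varphi(u)-\varphi(y)|\le2/(3n)$, and (3) follows. □

## B Proofs

Sections B.2 and B.3 shift the $n$-th of a sequence of constraints by an amount that tends to zero, so that only finitely many matter locally. This device is standard in the theory of LFC norms; see Hájek (1995). The insertion of long stretches of agreeing coordinates is in the spirit of the skipped blockings of Bourgain and Rosenthal (1980).

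### B.1 Proof of Theorem 1

Write $Q_T(u)=\delta(\hat\beta_T,\tilde\beta_{T,S}(u))$ and $Q(u)=\delta(\beta^*(\theta_0),\beta^*(u))$. Then
$$|Q_T(u)-Q(u)|\le\delta(\hat\beta_T,\beta^*(\theta_0))+\delta(\tilde\beta_{T,S}(u),\beta^*(u)),$$
and both terms tend to zero in probability for fixed $u$.

(i) The second term does not involve $\theta_0$. Let $\bar m_T\to\infty$ so slowly that its maximum over $u_1,\dots,u_{\bar m_T}$ tends to zero in probability. Then
$$Q(\hat\theta_T)\le\min_{l\le m_T}Q(u_l)+o_p(1)=o_p(1),$$
by density and continuity of $\beta^*$. Continuity of the inverse of $\beta^*$ gives the claim.

(ii) The inverse of $\beta^*$ is discontinuous. So there are $\theta_0$, $\epsilon>0$ and points $\theta_k$ with $\|\theta_k-\theta_0\|\ge\epsilon$ and $Q(\theta_k)\to0$. Let $(u_{2l})$ be a dense sequence that avoids $\theta_0$. By injectivity $Q(u_{2l})>0$, so we may take for $u_{2l-1}$ one of the $\theta_k$ with $Q(\theta_k)<Q(u_{2l})$.

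If $\bar m_T\to\infty$ slowly enough, then with probability tending to one $Q_T(u_{2l-1})<Q_T(u_{2l})$ for all $l\le\bar m_T$. On that event the minimizer has odd index, and so lies at distance at least $\epsilon$ from $\theta_0$. □

### B.2 Proof of Theorem 2

Adding a dense sequence, we may assume that $\Theta_0=\bigcup_kK_k$ is dense, with each $K_k$ compact. By Lemma 2(iii), $\sup_{K_k}|F\circ a_n-F|\to0$ as $n\to\infty$. By a diagonal argument, choose positive $\epsilon_n\to0$ such that this supremum is $o(\epsilon_n)$ for every $k$.

Lemma 3 gives $h_n$ such that $H_n=h_n\circ b$ is within $\epsilon_n/n$ of $F\circ a_n$ on $B_n$. With $J_T$ from Lemma 4, put
$$G_m=\sup_{n\ge m}(H_n+\epsilon_n),\qquad\hat G^m_T=\max_{m\le n\le\max(m,J_T)}\big(h_n(\hat b_T)+\epsilon_n\big).$$
The system consists of the $\hat b^i_T$ and the $\hat G_T^m$.

*Continuity and consistency.* By Lemma 2(iii), for each $\theta$ and $\gamma>0$ there are a neighborhood $W$ of $\theta$ and $n_0\ge m$ such that
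$$|H_n+\epsilon_n-F(\theta)|\le\gamma\quad\text{on }W,\text{ for all }n\ge n_0.\tag{4}$$
On $W$, the function $G_m$ is thus within $2\gamma$ of the continuous function $\max_{m\le n\le n_0}(H_n+\epsilon_n)$. Since $\gamma$ is arbitrary, $G_m$ is finite and continuous. Moreover $G_m\ge F$, and $G_m\downarrow F$ pointwise.

On $\mathcal E_T(\theta)$, for large $T$, the statistic $\hat G^m_T$ is within $1/(2J_T)$ of $\max_{m\le n\le J_T}(H_n(\theta)+\epsilon_n)$. This maximum tends to $G_m(\theta)$, which proves consistency.

*Homeomorphism.* Suppose that $b_i(\theta_k)\to b_i(\theta)$ and $G_m(\theta_k)\to G_m(\theta)$ for all $i$ and $m$. Then
$$\limsup_kF(\theta_k)\le\inf_mG_m(\theta)=F(\theta).$$
In particular $(\theta_k)$ is bounded, so its coordinates converge to those of $\theta$ by Assumption 3(i). Lemma 1 gives $\theta_k\to\theta$. The binding function is therefore injective and has a continuous inverse.

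*Rates.* The set $A=\bigcap_m\{G_m>F\}$ is a $G_\delta$. It contains $\Theta_0$, because $H_n(\theta)=F(\theta)+o(\epsilon_n)$ for $\theta\in\Theta_0$.

Let $\theta\in A$, and apply (4) with $4\gamma<G_m(\theta)-F(\theta)$. The supremum defining $G_m(\theta)$ is then attained at an index $n\le n_0$. So is the maximum defining $\hat G_T^m$, on $\mathcal E_T(\theta)$ and for large $T$. The function $\max_{m\le n\le n_0}(h_n+\epsilon_n)$ is Lipschitz in finitely many variables, so Assumption 3(iii) gives the rate $T^{-1/2}$. □

### B.3 Proof of Theorem 3

Clearly (b) implies (a).

**(a) implies (c).**

*Step 1: a bump with a rate.* Translating and rescaling the parameter preserves Assumptions 1 and 2 and statement (c). We may thus assume that the system has rates on $B_3$. Since it is homeomorphic, there are $M$ and $\epsilon>0$ such that the continuous function
$$\varphi(\theta)=\max\Big\{0,\ 1-\epsilon^{-1}\max_{L\le M}\|\beta^*_L(\theta)-\beta_L^*(0)\|\Big\}$$
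vanishes whenever $\|\theta\|\ge1$. Note that $\varphi(0)=1$.

Replacing $\beta_L^*(\theta)$ by $\hat\beta_T^L$ gives an estimator that is consistent everywhere and has the rate $\max_{L\le M}r_T^L$ at each point of $B_3$. Let $N(n)$ be given by Proposition 1, with $V=B_3$ and $K_n$ the closure of $a_n(B_n)$. Fix $\eta\in(0,1/2)$ such that $\varphi>3/4$ on $B_{3\eta}$, and fix an integer $m_0\ge\max(4,1/\eta)$.

*Step 2: corrections.* Define
$$\kappa_n(z)=a_{N(n)}\big(a_n(z)-z\big).$$
This map is continuous and has order $N(n)$. By Lemma 2(i),
$$z+\kappa_n(z)\sim_{N(n)}a_n(z),\qquad\kappa_n(z)\sim_n0.\tag{5}$$
By Lemma 2(ii) and (iii),
$$\|\kappa_n(z)\|\le2\|a_n(z)-z\|+1/N(n)\to0\quad\text{for every }z.\tag{6}$$

A *node* is a non-empty finite sequence of integers $\nu=(n_1,\dots,n_i)$ with $n_l\ge p_l$, where $p_1=m_0$ and $p_{l+1}=N(n_l)$. Its entries increase strictly. Given a node and $x\in\Theta$, put $z_0=x$ and
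$$v_l=a_{n_l}(z_{l-1}),\qquad z_l=z_{l-1}+\kappa_{n_l}(z_{l-1}),\qquad1\le l\le i.$$
These are continuous functions of $x$, written $v_l(x)$ and $z_l(x)$ when needed. Call $\nu$ *admissible for* $x$ if, for every $l\le i$,
$$\|\kappa_{n_l}(z_{l-1})\|\le\eta2^{-l}\qquad\text{and}\qquad\|\kappa_n(z_{l-1})\|\ge\eta2^{-l}\ \text{ for }p_l\le n<n_l.\tag{7}$$
Both inequalities are weak, so the set of $x$ for which $\nu$ is admissible is closed.

A *branch for* $x$ is an infinite sequence whose initial segments are all nodes admissible for $x$. Every $x$ has a branch: by (6), we can take at each stage the least $n_l\ge p_l$ that satisfies the first inequality in (7).

Along any branch, $z_l$ converges to a point $y$, called its *limit*, and
$$\|y-z_l\|\le\eta2^{-l},\qquad v_l\to y,\qquad y\sim_{N(n_l)}v_l.\tag{8}$$
The first property follows from (7) and the second from Lemma 2(iii). For the third, (5) gives $z_l\sim_{N(n_l)}v_l$. All later corrections have index at least $N(n_l)$, so by (5) they leave the first $N(n_l)$ coordinates unchanged.

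*Step 3: the constraints.* For each node $\nu=(n_1,\dots,n_i)$ and each $n$, put
$$D_\nu=\Big\{x:\ \nu\text{ is admissible for }x,\ \ \varphi(v_i(x))\le\tfrac12+\tfrac1{n_i}\Big\},\qquad D_n'=\{x:|x|_n\ge2\}.$$
These countably many sets are closed, and $D'_n$ has order $n$.

The set $D_\nu$ has order $N(n_i)$. Indeed, if $x'\sim_{N(n_i)}x$, induction gives $z_l(x')-z_l(x)=x'-x$ for $l\le i$. The point $v_i$ and all corrections in (7) are then the same for $x$ and $x'$.

Let $U$ be the complement of the union of all the $D_\nu$ and $D'_n$. Then $0\in U$. For if $\nu$ is admissible for $0$, then $\|z_{i-1}\|\le\eta$, so $\|v_i\|\le3\eta$ and $\varphi(v_i)>3/4\ge1/2+1/n_i$.

*Step 4: if $x\in U$, the limit $y$ of every branch for $x$ satisfies $\varphi(y)>1/2$.* Since $x$ lies in no $D'_n$, Assumption 1 gives $\|x\|\le2$. Hence $y$ and all the $z_l$ lie in $B_3$, and $v_l\in K_{n_l}$ because $n_l\ge4$. By (8), (3) and the fact that $x\notin D_{(n_1,\dots,n_l)}$, we have for large $l$
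$$\varphi(y)\ge\varphi(v_l)-1/n_l>1/2.$$
It follows that $\|y\|<1$, and so $\|x\|<3/2$. Thus $U\subset B_{3/2}$.

*Step 5: each $x\in U$ has a neighborhood that meets only finitely many of the constraints.* The open ball of radius $1/2$ about $x$ meets no $D_n'$. If the claim fails, there are therefore distinct nodes $\nu^k$ and points $x_k\in D_{\nu^k}$ with $x_k\to x$.

We construct a branch for $x$. Suppose that $\nu^k$ begins with $(n_1,\dots,n_{l-1})$ for all $k$ in an infinite set $I_{l-1}$, where $I_0=\mathbb N$. The nodes are distinct, so all but at most one of them have an $l$-th entry.

By (6) there is $n\ge p_l$ with $\|\kappa_n(z_{l-1}(x))\|<\eta2^{-l}$. By continuity the same holds at $x_k$ for large $k$. The second inequality in (7) then forces the $l$-th entry of $\nu^k$ to be at most $n$. So that entry takes a single value $n_l$ on an infinite set $I_l\subset I_{l-1}$.

The node $(n_1,\dots,n_l)$ is admissible for $x_k$ when $k\in I_l$. By closedness it is admissible for $x$. This defines a branch for $x$, with limit $y$.

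Choose $k_l\in I_l$ with $k_l\to\infty$. Let $\nu^{k_l}$ have length $i\ge l$ and last entry $n'_l\ge l$. Let $w_l$ be the point $z_{i-1}$ computed from this node and $x_{k_l}$. For $j<l$, (7) and (8) give
$$\|w_l-y\|\le\eta2^{-j}+\|z_j(x_{k_l})-z_j(x)\|+\eta2^{-j},$$
where $z_j$ refers to the node $(n_1,\dots,n_j)$. Letting $l\to\infty$ and then $j\to\infty$ shows that $w_l\to y$.

By Lemma 2(iii), $a_{n_l'}(w_l)\to y$. Since $x_{k_l}\in D_{\nu^{k_l}}$, we have $\varphi(a_{n'_l}(w_l))\le1/2+1/n_l'$. Hence $\varphi(y)\le1/2$, which contradicts Step 4.

*Step 6: the bump.* The constraints are closed, so $U$ is open by Step 5. Hence $\rho=\mathrm{dist}(0,\Theta\setminus U)>0$. List the non-empty constraints as $D^1,D^2,\dots$. The function $\mathrm{dist}(\cdot,D^k)$ is continuous and of finite order, because $D^k$ is invariant under translation by the common kernel of finitely many coordinates.

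Take a continuous $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/2]$ and equals 1 on $[1,\infty)$. Put
$$\Phi(x)=\prod_k\chi\big(k\,\mathrm{dist}(x,D^k)/\rho\big).$$
Then $\Phi(0)=1$. If $x\notin U$, one factor vanishes on a neighborhood of $x$.

If $x\in U$, the ball of some radius $2\gamma$ about $x$ meets only finitely many $D^k$. Every other factor with $k\ge\rho/\gamma$ equals 1 on the ball of radius $\gamma$ about $x$, so the product is finite there. Thus $\Phi$ is continuous, LFC, and zero outside $B_{3/2}$. This proves (c).

**(c) implies (b) and (2).**

*Step 1: approximation.* After translation and scaling, the LFC bump satisfies $\Phi(0)=1$ and $\Phi(x)=0$ for $\|x\|\ge1$. Fix $u\in\Theta$ and $p\in\mathbb N$, and put $\psi(\theta)=\Phi(p(\theta-u))$. Lemma 3 gives $h_n$ such that $H_n=h_n\circ b$ is within $1/n$ of $\psi\circ a_n$ on $B_n$.

Given $\theta$, let $O$ be a neighborhood of it on which $\psi$ depends on finitely many coordinates. By Lemma 2(iii), there is a bounded neighborhood $W\subset O$ of $\theta$ such that $a_n(W)\subset O$ for all large $n$. By Lemma 2(i), $\psi\circ a_n=\psi$ on $W$ for all large $n$. So there is $n_0(\theta)$ with
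$$|H_n-\psi|\le1/n\quad\text{on }W,\text{ for all }n\ge n_0(\theta).\tag{9}$$

*Step 2: the statistics.* Take a $C^\infty$ function $\tau:\mathbb R\to[0,1]$ that vanishes on $(-\infty,2]$ and equals 1 on $[3,\infty)$. Let $n_1=\max(8,n_0(u))$, and take $J_T$ from Lemma 4. Define
$$\Psi(\theta)=\prod_{n\ge n_1}\tau\big(n(H_n(\theta)-\tfrac12)\big),\qquad\hat\Psi_T=\prod_{n_1\le n\le J_T}\tau\big(n(h_n(\hat b_T)-\tfrac12)\big).$$
By (9), $n(H_n(u)-1/2)\ge n/2-1\ge3$ for $n\ge n_1$. Hence $\Psi(u)=1$. Now fix $\theta$ and distinguish two cases.

Suppose that $\psi(\theta)>1/2$. Shrink $W$ so that $\psi\ge1/2+\gamma$ on $W$ for some $\gamma>0$, and take an integer $n_2\ge\max(n_0(\theta),n_1,5/\gamma)$. By (9), $n(H_n-1/2)\ge4$ on $W$ for $n\ge n_2$. These factors equal 1, and remain so if $H_n$ is perturbed by at most $1/(2n)$.

Suppose instead that $\psi(\theta)\le1/2$, and put $n_2=\max(n_0(\theta),n_1)$. By (9), $n_2(H_{n_2}(\theta)-1/2)\le1$. Shrink $W$ so that $n_2(H_{n_2}-1/2)\le3/2$ on $W$. This factor vanishes on $W$, and still does if $H_{n_2}$ is perturbed by at most $1/(2n_2)$.

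In either case put $g=\prod_{n_1\le n\le n_2}\tau(n(h_n-1/2))$. Then $\Psi=g\circ b$ on $W$. Moreover $\hat\Psi_T=g(\hat b_T)$ on $\mathcal E_T(\theta')$, for every $\theta'\in W$, once $J_T\ge n_2$. Since $W$ is bounded, Lemma 4 gives (2). In particular $\Psi$ is continuous.

The second case also shows that $\Psi(\theta)>0$ implies $\psi(\theta)>1/2$, and hence $\|\theta-u\|<1/p$.

*Step 3: the system.* Write $\Psi_{u,p}$ for the function just constructed. For each $p$, the open sets $\{\Psi_{u,p}>0\}$, $u\in\Theta$, cover $\Theta$ and have diameter at most $2/p$. By separability each of these covers has a countable subcover. Let $(\beta_L^*)$ list the functions retained over all $p$, and let $\hat\beta^L_T$ be their estimators.

Suppose that $\beta^*(\theta_k)\to\beta^*(\theta)$. For each $p$, some retained $\Psi_{u,p}$ is positive at $\theta$, and therefore at $\theta_k$ for large $k$. Hence $\limsup_k\|\theta_k-\theta\|\le2/p$ for every $p$, and the system is homeomorphic.

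Finally, (2), Assumption 3(iii) and the delta method give the joint Gaussian limit of any finite number of these statistics. □

### B.4 Proofs of Corollaries 1 and 2

Under the hypothesis of Corollary 1, Lemma 5 shows that (c) fails. Hence (a) fails, and (1) cannot hold throughout a non-empty open set.

In Corollary 2, necessity is part of Theorem 3. For sufficiency, separability shows that countably many functionals suffice to describe the bump near all points. Interleave them with the $f_j$.

Assumption 1 still holds, since each old seminorm $|\cdot|_n$ is dominated by a new one and all are dominated by the norm. The new functionals lie in the closed span of the $f_j$, so the merging sequences are unchanged. Assumptions 2 and 3 therefore also hold, and Theorem 3 gives (b).

On a closed subspace of $c_0$, use the restriction of the bump given after Definition 2. □

### B.5 Proof of Theorem 4

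The set in question is contained in the union over $K\in\mathbb N$ of
$$A_K=\big\{\theta:\ P_\theta\big(d(\hat e_T,e(\theta))>Kr_T\big)\le1/4\ \text{ for all }T\ge K\big\}.$$
Suppose the closure of $A_K$ contains the closed ball of radius $\rho>0$ about some $\theta$. Since $\Theta$ is infinite-dimensional, there are $w_k\sim_k0$ with $\|w_k\|=\rho$. Choose $\theta_k,\theta'_k\in A_K$ within $1/k$ of $\theta$ and $\theta+w_k$ respectively. These sequences merge.

Fix $T\ge K$. For large $k$, Assumption 2 gives $\mathrm{TV}(P^T_{\theta_k},P^T_{\theta_k'})\le1/4$. Some sample then has $\hat e_T$ within $Kr_T$ of both $e(\theta_k)$ and $e(\theta_k')$. Hence $\limsup_kd(e(\theta_k),e(\theta'_k))\le2Kr_T$, and letting $T\to\infty$ shows that this distance tends to zero.

Since $\theta_k\to\theta$ and $e$ is a homeomorphism onto its range, $\theta_k'\to\theta$. This contradicts $\|w_k\|=\rho$. Each $A_K$ is therefore nowhere dense. □

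### B.6 Proof of Theorem 5

*Assumption 1.* The space $\Theta^s_{p,q}$ is a separable Banach space. Its norm is the supremum of the seminorms that retain finitely many blocks $\Delta_j\theta$, and each of these has finite order.

*Assumptions 2 and 3(i).* Let $\zeta_t=\log\xi_t^2-E\log\xi_t^2$. This variable has all moments; call its variance $\sigma^2$. The variable $Y_t=\log X_t^2-E\log\xi_t^2=Z_t+\zeta_t$ is observed. For $i\ge0$ put
$$\hat b_T^i=\frac1T\sum_{t=1}^{T-i}Y_tY_{t+i},\qquad b_i=\gamma_i+\sigma^21_{\{i=0\}}.$$

Nikolskii's inequality gives $\|\Delta_j\theta\|_\infty\le C2^{j/p}\|\Delta_j\theta\|_{L^p}$. Since $s>1/p$, the space $\Theta$ embeds compactly in the continuous functions. In particular each $b_i$ is continuous.

Given two bounded sequences, every subsequence thus has a further subsequence along which $\theta_k\to g$ and $\theta'_k\to g'$ uniformly, with $g$ and $g'$ even and continuous. It suffices to argue along such subsequences.

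If the sequences merge, then $g=g'$. The two laws of $(Z_1,\dots,Z_T)$ then converge in total variation to the same nondegenerate Gaussian law. Passing to $(X_1,\dots,X_T)$ cannot increase total variation, which gives Assumption 2.

If instead $b_i(\theta_k)-b_i(\theta_k')\to0$ for all $i$, then $e^g$ and $e^{g'}$ have the same cosine coefficients. So $g=g'$, which gives Assumption 3(i).

*Assumption 3(ii).* The covariance matrix of $Z=(Z_1,\dots,Z_T)'$ has operator norm at most $\sup e^\theta$. Hence $\mathrm{Var}(\sum_tZ_tZ_{t+i})\le2T\sup e^{2\theta}$. The terms of $\sum_tY_tY_{t+i}$ that involve $\zeta$ also have variance $O(T)$, and the bias of $\hat b_T^i$ is $O(1/T)$. All these bounds are uniform on $B_R$, so Chebyshev's inequality applies.

*Assumption 3(iii).* For real $\alpha_0,\dots,\alpha_k$,
$$\sqrt T\sum_i\alpha_i(\hat b_T^i-b_i)=T^{-1/2}(Z'A_TZ-E\,Z'A_TZ)+T^{-1/2}\sum_{t\le T}M_t+o_p(1),$$
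where the $A_T$ are banded symmetric Toeplitz matrices of bounded operator norm, and
$$M_t=\zeta_t\sum_{i=0}^k\alpha_i(Z_{t+i}+Z_{t-i})+\alpha_0(\zeta_t^2-\sigma^2)+\zeta_t\sum_{i=1}^k\alpha_i\zeta_{t-i}.$$

The first term is a sum of independent centered $\chi_1^2$ variables with weights $O(T^{-1/2})$. Its variance converges because $\sum_i\gamma_i^2<\infty$. It therefore has a Gaussian limit.

Given the whole process $(Z_t)$, the $M_t$ are martingale differences. The process $(Z_t,\zeta_t)$ is ergodic. So almost surely the conditional Lindeberg condition holds and the average conditional variance converges to a constant. For almost every path of $(Z_t)$, the second term thus has a conditional Gaussian limit that does not depend on the path. The two terms are asymptotically independent, and the Cramér–Wold device completes the verification.

*The dichotomy.* If $q=\infty$, take $\chi$ as in the example after Definition 2. Then $\prod_j\chi(2^{js}\|\Delta_j\theta\|_{L^p})$ is an LFC bump, since on any ball of radius $1/4$ all but finitely many factors equal 1.

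If $q<\infty$, note that $\Delta_j\cos(2^k\lambda)=1_{\{j=k\}}\cos(2^k\lambda)$ for $k\ge1$. The functions $2^{-ks}\cos(2^k\lambda)$ therefore span an isomorphic copy of $\ell^q$, which contains no copy of $c_0$. By Lemma 5, (c) fails. □
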